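# A short proof of strong convergence of an inertial hybrid algorithm for generalized equilibrium problems and Bregman relatively nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the strong convergence theorem of Alansari, Farid and Ali for an inertial hybrid algorithm in a reflexive Banach space. We keep their hypotheses on the Bregman function and the bifunctions and weaken those on the parameters. As in their theorem, a common solution must exist and the inertial points must lie in the domain of the mapping. One inequality controls the equilibrium step and the fixed point step together, and one elementary lemma replaces all separate boundedness and uniform continuity arguments for the auxiliary sequences. We close with some consequences, including a variant that is always well defined, and an example.

**MSC:** 47H09; 47J25

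**Keywords:** Generalized equilibrium problem; Bregman distance; Inertial hybrid method; Three point identity

## 1 Introduction

In what follows, $Y\ne\{0\}$ is a real reflexive Banach space with dual $Y^*$, and $K\subseteq Y$ is nonempty, closed and convex. Given $G,b:K\times K\to\mathbb R$, the generalized equilibrium problem (GEP) asks for $z\in K$ with

$$G(z,y)+b(z,y)-b(z,z)\ge0,\quad\forall y\in K.\tag{1.1}$$

We denote its solution set by $S$. The case $b=0$ is the equilibrium problem of Blum and Oettli [1]. If also $G(z,y)=\langle Az,y-z\rangle$ for some $A:K\to Y^*$, it is a variational inequality.

In 1968, Haugazeau [2] obtained strong convergence in Hilbert space by repeatedly projecting the initial point onto an intersection of two half-spaces. In 2003, Bauschke and Combettes [3] carried this hybrid method over to Bregman projections. Their principle, also presented in [4, Proposition 2.5], reduces convergence to the task of showing that all weak cluster points are solutions. Hybrid methods were developed for relatively nonexpansive mappings in [5], combined with equilibrium problems in [6], and studied with Bregman resolvents by Reich and Sabach [7].

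In 2008, Maingé [8] studied fixed point iterations evaluated at the inertial point

$$u_n=x_n+\theta_n(x_n-x_{n-1}).$$

For hybrid versions, see [9, 10]. In 2022, Alansari, Farid and Ali [11, Theorem 4.1] showed that the inertial hybrid scheme (4.1) below converges strongly to a point that solves (1.1) and is fixed by a Bregman relatively nonexpansive mapping.

Their proof follows the usual pattern. It shows that the solution set is closed and convex, bounds every auxiliary sequence, and moves residuals between $Y$ and $Y^*$ by uniform continuity. It then takes a weak limit in the equilibrium inequality and invokes a weak-to-strong convergence lemma. The recent analysis of a related shrinking method in [12, Theorem 4.4] likewise bounds the auxiliary sequences first and uses uniform continuity of the gradients of both the Bregman function and its conjugate.

We prove the theorem of [11] without these steps, by means of three observations.

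1. Closeness in norm, in Bregman distance and in gradient are equivalent as soon as *one* of the two sequences is bounded (Lemma 2.1). In the right cyclic order, each implication comes directly from a definition. Boundedness then passes from one sequence to the next automatically.
2. Keeping a term that the usual Jensen estimate discards gives a single inequality, (4.2). It shows that the cuts retain all solutions and that both residuals vanish.
3. A single weak cluster point suffices. The inequality that makes the resolvent single-valued shows that this point solves (1.1). The existence of the projection onto the solution set then follows together with the convergence.

The existence of the resolvent and of the projections is proved here as well. From outside, the proof uses only weak compactness in reflexive spaces, weak closedness of closed convex sets, and separation in $\mathbb R^m$. Several ingredients are classical, and their sources are given in Remark 4.3.

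## 2 Preliminaries

Let $g$ be a proper, convex, lower semicontinuous function on $Y$, with conjugate $g^*(\xi)=\sup_y\{\langle\xi,y\rangle-g(y)\}$. The following three assumptions are those of [11], and they are in force throughout.

**Assumption 2.1** The function $g$ is coercive and Legendre. On bounded subsets of $Y$ it is bounded, uniformly Fréchet differentiable and totally convex.

**Assumption 2.2** For all $x,y,z\in K$:

- (i) $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
- (ii) $\limsup_{t\downarrow0}G(z+t(x-z),y)\le G(z,y)$;
- (iii) $G(x,\cdot)$ is convex and lower semicontinuous.

**Assumption 2.3** The bifunction $b$ is continuous, is convex in its second argument, and satisfies $b(x,y)+b(y,x)\le b(x,x)+b(y,y)$ for all $x,y\in K$.

We spell out what we use from Assumption 2.1. Boundedness makes $g$ finite everywhere. Coercivity means that $g(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. From the Legendre property we need only that $g$ and $g^*$ are Gateaux differentiable on the interiors of their domains.

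For $\xi\in Y^*$, coercivity and reflexivity give a minimizer $y$ of $g-\xi$. Then $g^*(\xi)$ is finite, $\nabla g(y)=\xi$, and $y$ is a subgradient of $g^*$ at $\xi$. Hence $\nabla g^*$ is defined everywhere and

$$\nabla g(\nabla g^*(\xi))=\xi.\tag{2.1}$$

**Definition 2.1** The Bregman distance is $D(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle\ge0$. For nonempty bounded $B\subseteq Y$ and $t\ge0$, put

$$\nu_B(t)=\inf_{a\in B,\ \|h\|=t}D(a+h,a),\qquad \rho_B(t)=\sup_{a\in B,\ \|h\|=t}D(a+h,a).$$

*Total convexity on bounded sets* means that $\nu_B(t)>0$ for all such $B$ and all $t>0$. *Uniform Fréchet differentiability on bounded sets* means that $\rho_B(t)/t\to0$ as $t\downarrow0$ for all such $B$.

The function $D(\cdot,y)$ is convex and weakly lower semicontinuous. By coercivity, its sublevel sets are bounded. Expanding the definition gives the three point identity

$$D(x,z)=D(x,y)+D(y,z)+\langle\nabla g(y)-\nabla g(z),x-y\rangle.\tag{2.2}$$

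Taking $z=x$ and using total convexity, we get

$$0<D(x,y)\le\langle\nabla g(x)-\nabla g(y),x-y\rangle\quad\text{for }x\ne y.\tag{2.3}$$

**Definition 2.2** If $D(\cdot,w)$ has exactly one minimizer over a set $C$, that point is the Bregman projection $\operatorname{proj}^g_Cw$.

**Definition 2.3** Let $E\subseteq Y$. A mapping $T:E\to Y$ with fixed point set $F(T)\neq\emptyset$ is *Bregman relatively nonexpansive* if:

- (i) $D(p,Ty)\le D(p,y)$ for all $p\in F(T)$ and $y\in E$;
- (ii) $y_n\in E$, $y_n\rightharpoonup y\in E$ and $\|y_n-Ty_n\|\to0$ together imply $y\in F(T)$.

We write $a_n\sim c_n$ if $\|a_n-c_n\|\to0$. This equivalence relation preserves boundedness and weak limits of subsequences.

**Lemma 2.1** *Let $\{a_n\}\subseteq Y$ be bounded and let $\{c_n\}\subseteq Y$ be arbitrary. The following are equivalent:*

- (i) $a_n\sim c_n$;
- (ii) $D(a_n,c_n)\to0$;
- (iii) $\|\nabla g(a_n)-\nabla g(c_n)\|\to0$.

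*Proof* Put $B=\{a_n:n\ge0\}$ and $\delta_n=\|\nabla g(a_n)-\nabla g(c_n)\|$.

(i)⇒(ii). The set $B'=\{c_n:n\ge0\}$ is bounded, so $D(a_n,c_n)\le\rho_{B'}(\|a_n-c_n\|)\to0$.

(ii)⇒(iii). By (2.2) and $D(a_n+h,c_n)\ge0$,

$$\langle\nabla g(c_n)-\nabla g(a_n),h\rangle\le D(a_n+h,a_n)+D(a_n,c_n).$$

The supremum over $\|h\|=t$ gives $t\delta_n\le\rho_B(t)+D(a_n,c_n)$. Thus $\limsup\delta_n\le\rho_B(t)/t$, and we let $t\downarrow0$.

(iii)⇒(i). Fix $t>0$. If $\|c_n-a_n\|\ge t$, put $s=t/\|c_n-a_n\|\le1$. Convexity of $D(\cdot,a_n)$ and (2.3) give

$$0<\nu_B(t)\le D(a_n+s(c_n-a_n),a_n)\le sD(c_n,a_n)\le t\delta_n.$$

This can hold for only finitely many $n$. □

## 3 Resolvent operator

Put

$$f(z,y)=G(z,y)+b(z,y)-b(z,z).$$

Then $f$ itself satisfies Assumption 2.2. Indeed, the inequality in Assumption 2.3 preserves (i), continuity of $b$ preserves (ii), and continuity and convexity preserve (iii). So $b$ needs no further attention.

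The resolvent is defined for $w\in Y$ by

$$\operatorname{res}^g_{G,b}(w)=\{z\in K: f(z,y)\ge\langle\nabla g(w)-\nabla g(z),y-z\rangle,\ \forall y\in K\}.\tag{3.1}$$

**Lemma 3.1** *Suppose that $S\ne\emptyset$. For every $w\in Y$, the set (3.1) consists of exactly one point $Rw$, and $F(R)=S$. Moreover, if $z=Rw$, $z'=Rw'$ and $p\in S$, then*

$$\langle\nabla g(w')-\nabla g(z'),z-z'\rangle\le\langle\nabla g(w)-\nabla g(z),z-z'\rangle,\tag{3.2}$$

$$D(p,z)+D(z,w)\le D(p,w).\tag{3.3}$$

*Proof* Let $z$ and $z'$ belong to the sets (3.1) for $w$ and $w'$. Test the inequality for each at the other and add. Since $f(z,z')+f(z',z)\le0$, we obtain (3.2). When $w=w'$, (3.2) and (2.3) force $z=z'$. By (3.1), $w\in\operatorname{res}^g_{G,b}(w)$ exactly when $w\in S$. So we may take $w'=z'=p$ in (3.2), and (2.2) turns the result into (3.3).

It remains to prove existence. For $y,z\in K$ and $\varepsilon>0$, set

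$$H(y,z)=f(y,z)+D(z,w)-D(y,w),\qquad M(y,\varepsilon)=\{z\in K:H(y,z)\le\varepsilon\}.$$

We have $H(y,z)+H(z,y)\le0$, and $H(y,\cdot)$ is convex and lower semicontinuous. Hence each $M(y,\varepsilon)$ is weakly closed. For $p\in S$ we have $f(p,\cdot)\ge0$, so $M(p,1)$ is bounded and therefore weakly compact.

These sets have the finite intersection property. Otherwise, for some $y_1,\dots,y_m\in K$ and $\varepsilon>0$, the point $(\varepsilon,\dots,\varepsilon)$ lies outside the convex set

$$\{(H(y_i,z))_{i=1}^m:z\in K\}+[0,\infty)^m.$$

Separation gives weights $\mu_i\ge0$ with sum $1$ such that $\sum_i\mu_iH(y_i,z)\ge\varepsilon$ for all $z\in K$. At $z=\sum_j\mu_jy_j$, convexity yields the contradiction

$$\varepsilon\le\sum_{i,j}\mu_i\mu_jH(y_i,y_j)\le0.$$

Thus some $z\in K$ satisfies $H(y,z)\le0$ for all $y\in K$. Fix $y\in K$ and put $y_t=z+t(y-z)$ for $0<t<1$. Then

$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,z)\le tf(y_t,y)+(1-t)\big[D(y_t,w)-D(z,w)\big].$$

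Dividing by $t$ and letting $t\downarrow0$ gives $0\le f(z,y)+\langle\nabla g(z)-\nabla g(w),y-z\rangle$, as required. □

**Remark 3.2** Apply the lemma with $G=b=0$ on a nonempty closed convex set $C$ in place of $K$. It gives $z\in C$ with

$$D(y,z)+D(z,w)\le D(y,w),\quad\forall y\in C.\tag{3.4}$$

By (2.3), $z$ is the unique minimizer of $D(\cdot,w)$ over $C$. So $z=\operatorname{proj}^g_Cw$ exists and satisfies (3.4).

## 4 Main result

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold. Let $K\subseteq E\subseteq Y$, let $T:E\to Y$ be Bregman relatively nonexpansive, and suppose that $\Omega=S\cap F(T)\ne\emptyset$. Let $\{\theta_n\}\subseteq\mathbb R$ be bounded, and let $\{\alpha_n\},\{\beta_n\}\subseteq[0,1]$ satisfy $\limsup\alpha_n(1-\beta_n)<1$. Consider the scheme*

$$\begin{cases}
x_0=x_{-1}\in K,\\
u_n=x_n+\theta_n(x_n-x_{n-1}),\\
v_n=\nabla g^*\big(\alpha_n\nabla g(u_n)+(1-\alpha_n)\nabla g(Tu_n)\big),\\
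w_n=\nabla g^*\big(\beta_n\nabla g(Tu_n)+(1-\beta_n)\nabla g(v_n)\big),\\
z_n=\operatorname{res}^g_{G,b}w_n,\\
C_n=\{z\in K:D(z,z_n)\le D(z,u_n)\},\\
Q_n=\{z\in K:\langle\nabla g(x_0)-\nabla g(x_n),z-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^g_{C_n\cap Q_n}x_0,\qquad n\ge0.
\end{cases}\tag{4.1}$$

*The scheme is well defined as long as $Tu_n$ is defined, that is, as long as $u_n\in E$. If this holds for all $n$, then $\operatorname{proj}^g_\Omega x_0$ exists and $\{x_n\}$ converges strongly to it.*

*Proof* Put $\lambda_n=1-\alpha_n(1-\beta_n)\in[0,1]$, so that $\liminf\lambda_n>0$. There are four steps.

*Step I. The scheme is well defined, $\Omega\subseteq C_n\cap Q_n$, and*

$$D(z_n,w_n)+\lambda_nD(w_n,Tu_n)\le D(p,u_n)-D(p,z_n),\quad\forall p\in\Omega.\tag{4.2}$$

Suppose that $x_n$ has been constructed, that $u_n\in E$, and that $\Omega\subseteq Q_n$. This is true for $n=0$, since $Q_0=K$. By (2.1),

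$$\nabla g(w_n)=(1-\lambda_n)\nabla g(u_n)+\lambda_n\nabla g(Tu_n).$$

Expand $D(p,u_n)$ and $D(p,Tu_n)$ by (2.2) with middle point $w_n$, and average with the same weights. The linear terms cancel, so

$$\begin{aligned}
D(p,u_n)&\ge(1-\lambda_n)D(p,u_n)+\lambda_nD(p,Tu_n)\\
&=D(p,w_n)+(1-\lambda_n)D(w_n,u_n)+\lambda_nD(w_n,Tu_n).
\end{aligned}$$

By (3.3), $D(p,w_n)\ge D(p,z_n)+D(z_n,w_n)$. This proves (4.2), and hence $\Omega\subseteq C_n$.

The nonempty set $C_n\cap Q_n$ is cut out of $K$ by two continuous affine inequalities, so $x_{n+1}$ exists by Remark 3.2. Writing $d_k=D(x_k,x_0)$, we have by (2.2)

$$Q_k=\{z\in K:D(z,x_k)\le D(z,x_0)-d_k\}.\tag{4.3}$$

Thus (3.4) says that $C_n\cap Q_n\subseteq Q_{n+1}$, which completes the induction.

*Step II. The sequence $\{x_n\}$ is bounded, and $x_n\sim u_n\sim z_n\sim w_n\sim Tu_n$.*

Fix $p\in\Omega$. Since $p$ and $x_{n+1}$ lie in $Q_n$, (4.3) gives

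$$0\le D(p,x_n)\le D(p,x_0)-d_n,\qquad 0\le D(x_{n+1},x_n)\le d_{n+1}-d_n.\tag{4.4}$$

So $d_n$ increases to a finite limit $d$, the sequence $\{x_n\}$ is bounded, and $D(x_{n+1},x_n)\to0$.

We now use Lemma 2.1 repeatedly. First, $x_{n+1}\sim x_n$, and so $u_n\sim x_n$ because $\{\theta_n\}$ is bounded. Next, $x_{n+1}\in C_n$ gives $D(x_{n+1},z_n)\le D(x_{n+1},u_n)\to0$. Hence $z_n\sim x_{n+1}\sim u_n$, and in particular $\{z_n\}$ is bounded. By (2.2) and the lemma, the right side of (4.2) is

$$D(z_n,u_n)+\langle\nabla g(z_n)-\nabla g(u_n),p-z_n\rangle\to0.$$

Both terms on the left of (4.2) therefore tend to $0$. The first gives $z_n\sim w_n$, so $\{w_n\}$ is bounded. The second then gives $w_n\sim Tu_n$.

*Step III. A weak cluster point of $\{x_n\}$ lies in $\Omega$.*

Choose a subsequence $x_{n_k}\rightharpoonup\bar x\in K$. By Step II, $u_{n_k}\rightharpoonup\bar x$ and $u_n\sim Tu_n$, so $\bar x\in F(T)$.

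Also $z_{n_k}\rightharpoonup\bar x$, and $\|\nabla g(w_n)-\nabla g(z_n)\|\to0$ by Lemma 2.1. Take $w=w_{n_k}$ and $w'=\bar x$ in (3.2), and let $k\to\infty$. This gives

$$\langle\nabla g(\bar x)-\nabla g(R\bar x),\bar x-R\bar x\rangle\le0.$$

By (2.3), $\bar x=R\bar x$, so $\bar x\in S$.

*Step IV. $x_n\to\operatorname{proj}^g_\Omega x_0$.*

By (4.4), $D(p,x_0)\ge d$ for all $p\in\Omega$. By weak lower semicontinuity, $D(\bar x,x_0)\le d$. So $D(\cdot,x_0)$ attains its minimum over $\Omega$, and that minimum is $d$. For any minimizer $p$, (4.4) gives $D(p,x_n)\le d-d_n\to0$, and so $x_n\to p$ by Lemma 2.1. In particular, the minimizer is unique. □

**Remark 4.2** Theorem 4.1 of [11] is the case $E=K$, $T(K)\subseteq K$, $\theta_n\in(0,1)$ and $\alpha_n\to0$. The undefined set $C$ in the formulas for $C_n$ and $Q_n$ there is read as $K$, as in [11, Corollary 5.1]. The requirement $u_n\in K$ is not an additional hypothesis, since without it the sequence in [11] does not exist. Example 6.1 shows that it can fail, and Corollary 5.1 gives a remedy.

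**Remark 4.3** We record the sources of the ingredients.

- For the squared norm and two bounded sequences, the equivalence in Lemma 2.1 is stated in [13, (2.5)]. Passing from Bregman distance to norm with one bounded sequence is known from [14, 15], and the scaling argument is standard for total convexity [15]. The estimate in (ii)⇒(iii) is of Šmulian type.
- Absorbing a perturbation into the bifunction is a familiar device. After it, the conclusions of Lemma 3.1 are those of [7]. The existence proof is the argument of Blum and Oettli [1] with Minty's segment trick, shortened by using $S\ne\emptyset$.
- The averaged identity in Step I is a dual form of the variance decomposition for Bregman distances; compare [16].
- The estimates (4.4) and their use in Step IV belong to Haugazeau's method [2, 3].
- Step III adapts the usual closedness argument for monotone graphs. For asymptotic fixed points of Bregman firmly nonexpansive mappings, see [17].

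Our contribution is the one-sided cyclic proof of Lemma 2.1 and its combination with (4.2) and (3.2), which removes the steps listed in the introduction.

## 5 Consequences

**Corollary 5.1** *Let the hypotheses of Theorem 4.1 on the data and parameters hold with $T:K\to K$, and put $P=\operatorname{proj}^g_K$. Replace $Tu_n$ by $TPu_n$ in (4.1). The resulting sequence is defined for all $n$ and converges strongly to $\operatorname{proj}^g_\Omega x_0$. It agrees with the original sequence as long as the latter is defined.*

*Proof* The mapping $TP:Y\to K$ extends $T$, and $F(TP)=F(T)$. By Theorem 4.1 with $E=Y$, it suffices to check Definition 2.3 for $TP$.

For $p\in F(T)$, (3.4) gives $D(p,TPy)\le D(p,Py)\le D(p,y)$. Now let $y_n\rightharpoonup y$ and $y_n\sim TPy_n$. Then $\{TPy_n\}$ is bounded and $y\in K$. By (3.4) and Lemma 2.1,

$$D(TPy_n,Py_n)\le D(TPy_n,y_n)\to0.$$

Hence $Py_n\sim TPy_n$ and $Py_n\rightharpoonup y$, so $y\in F(T)$. □

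If $Y$ is uniformly convex and uniformly smooth, then $g=\frac12\|\cdot\|^2$ satisfies Assumption 2.1, and $\nabla g$ is the normalized duality mapping $J$; see [18, Chap. 3]. In this case Definition 2.3 describes relatively nonexpansive mappings, and $\operatorname{proj}^g$ is the generalized projection $\Pi$. We obtain the following.

**Corollary 5.2** *Let $Y$ be uniformly convex and uniformly smooth, and let $G,b$ satisfy Assumptions 2.2 and 2.3. Let $T:K\to K$ be relatively nonexpansive with $\Omega\ne\emptyset$, and choose the parameters as in Theorem 4.1. Then (4.1), with $g=\frac12\|\cdot\|^2$ and with $T\Pi_K$ in place of $T$, generates a sequence converging strongly to $\Pi_\Omega x_0$.*

## 6 Numerical example

**Example 6.1** Take $Y=\mathbb R$, $K=[0,1]$, $g(x)=x^2/2$, $G(z,y)=z(y-z)$, $b(z,y)=zy$, and $T=0$ on $K$. Assumptions 2.1–2.3 hold, $T$ is Bregman relatively nonexpansive, and $\Omega=\{0\}$. Let $x_0=x_{-1}=1$, $\theta_n=1/2$ and $\alpha_n=\beta_n=0$.

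In the scheme of Corollary 5.1 we have $w_n=z_n=0$ and $Q_n=[0,x_n]$. It reduces to

$$u_n=\frac{3x_n-x_{n-1}}2,\qquad x_{n+1}=\begin{cases}\min\{x_n,u_n/2\},&u_n>0,\\ x_n,&u_n\le0.\end{cases}$$

**Table 1** Exact values of $x_n$ and $u_n$

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_n$ | 1 | 1/2 | 1/8 | 1/8 | 1/16 | 1/64 |
| $u_n$ | 1 | 1/4 | −1/16 | 1/8 | 1/32 | −1/128 |

Since $u_2\notin K$, the unmodified scheme stops at $n=2$. The modified recursion is positively homogeneous and $x_2=x_3=1/8$. Therefore $x_{n+3}=x_n/8$ for all $n$, and $x_n\to0$.

## 7 Conclusion

The convergence theorem of [11] follows from the three point identity, Lemma 2.1 and the elementary properties of the resolvent in Lemma 3.1. The same proof allows any bounded inertial parameters and needs only $\limsup\alpha_n(1-\beta_n)<1$. For a self-mapping $T$ of $K$, evaluating $T$ at the projection of the inertial point onto $K$ makes the algorithm well defined from every starting point in $K$ and preserves the conclusion.
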